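# An elementary proof of the convergence rate of the LAD spline estimator for dense functional data with median-zero errors

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the rate $n^{-2p/(2p+1)}$ stated by Lima, Cao and Billor for the least absolute deviation spline estimator of the mean function of dense functional data. Its only probabilistic tools are the variance of an average and Markov's inequality. Two conditions missing from the printed statement are made explicit: the errors have median zero, and the smoothness of the mean matches the spline order $p$. Examples show that neither can simply be omitted. Under the printed assumptions alone, the same argument gives a necessary and sufficient condition for the rate.

**Keywords** Convergence rate · Functional data analysis · Least absolute deviation · Polynomial spline

**Mathematics Subject Classification** 62G08 · 62G20 · 62G35

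## 1 Introduction

In functional data analysis each subject contributes a curve, usually recorded with noise on a grid, and a first task is to estimate the center of these curves. Ramsay and Silverman (2005) give a general account. Cai and Yuan (2011) determine the optimal rates for estimating the mean function, and Cao et al. (2012) construct confidence bands from least squares splines. To limit the influence of outlying curves, Lima et al. (2019) fit the spline by least absolute deviation (LAD). Their Theorem 1 states that, with $n$ curves and splines of order $p$, the average squared error is $O_P(n^{-2p/(2p+1)})$.

Rates for such estimators have a long history. He and Shi (1994) treat quantile regression splines, and He et al. (2002) and Wang et al. (2009) treat longitudinal data. For functional data, Kalogridis and Van Aelst (2023) show that robust smoothing splines can attain the rate $n^{-1}$. More recently, Kalogridis (2025) studies penalized splines under random designs, and Kalogridis et al. (2026) study multidimensional domains.

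The main difficulty with the absolute loss is to control its random remainder uniformly over a large class of functions. The last two papers use empirical process theory, and Mostafaiy and Dawood (2026) use symmetrization and an entropy maximal inequality. Chaining can be avoided, as in van de Geer (2007), but that route still relies on symmetrization and contraction inequalities.

In this paper we prove the theorem of Lima et al. without any of these tools. Because the curves share a grid, the LAD criterion is an average of functions of one real variable. Each of these lies between two parabolas near zero, up to an explicit random constant with expectation $O(1/n)$. Averaging gives a bound that holds for all nearby functions at once. The dimension of the spline space and the dependence within curves never enter this step, and no covering, maximal inequality or eigenvalue bound for the design matrix is needed.

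Several ingredients are borrowed. The identity for the absolute value is due to Knight (1998). Our remainder contains a variance-weighted integral of the kind used by Anderson and Darling (1952), and absorbing fluctuations into a quadratic term is a familiar device (e.g., Liang et al. 2015). Localization by a convex combination follows van de Geer (2007); see also Hjort and Pollard (1993). The two spline estimates are classical (de Boor 2001), and we include their proofs. Our contribution is to replace the empirical process step by the variance calculation in Lemma 1.

There are two qualifications. First, the printed theorem is false if read literally. It does not require the errors to have median zero, and it allows the mean to be less smooth than the rate demands. Theorem 1 below gives the stated rate with these two omissions repaired. Proposition 1 shows that nothing is lost, since it proves the printed conclusion in every case in which that conclusion is true. Second, the original proof is in an online supplement that we have not been able to consult, so our comparison of methods is with the literature above.

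Section 2 describes the model and Sect. 3 states the results. Section 4 gives the two counterexamples, and Sect. 5 is a brief discussion. The proofs are in the Appendix.

## 2 Model

Let $\eta_1,\dots,\eta_n$ be independent copies of a square integrable process on $[0,1]$ with mean $m$. Write its covariance function as $G(x,x')=\sum_k\phi_k(x)\phi_k(x')$, where the $\phi_k$ are the scaled eigenfunctions. At the points $x_j=j/N$ one observes $Y_{ij}=\eta_i(x_j)+\sigma\varepsilon_{ij}$, with independent measurement errors $\varepsilon_{ij}$ of mean zero and variance one. Different subjects are independent. With $e_{ij}=\eta_i(x_j)-m(x_j)+\sigma\varepsilon_{ij}$, we therefore have

$$
Y_{ij}=m(x_j)+e_{ij},\qquad e_{1j},\dots,e_{nj}\ \text{ independent for each } j=1,\dots,N. \tag{1}
$$

Only (1) is used in Theorem 1, where the $e_{ij}$ need not have any moments. We write

$$
\langle f,g\rangle=\frac1N\sum_{j=1}^N f(x_j)g(x_j),\qquad \|g\|^2=\langle g,g\rangle,\qquad \|g\|_\infty=\sup_{x\in[0,1]}|g(x)|.
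$$

## 3 Method

### 3.1 The LAD spline estimator

Fix an integer $p\ge1$. Take $N_m$ equally spaced interior knots, with spacing $h=1/(N_m+1)$. Let $\mathcal S_p$ be the space of splines of order $p$ on these knots. Its elements are piecewise polynomials of degree less than $p$ with $p-2$ continuous derivatives, or step functions if $p=1$. Its B-spline basis functions $B_J$ are nonnegative, sum to one, and are supported on intervals of length at most $ph$ (de Boor 2001, Chap. IX).

The estimator $\tilde m$ is any measurable minimizer over $\mathcal S_p$ of the convex function

$$
L(g)=\frac1{nN}\sum_{i=1}^n\sum_{j=1}^N|Y_{ij}-g(x_j)|.
$$

### 3.2 The rate of convergence

The assumptions of Lima et al. (2019) are as follows.

(A1) *For some integer $1\le p_0\le p$, the derivative $m^{(p_0-1)}$ exists and is Lipschitz on $[0,1]$.*

(A2) *One has $\sigma>0$ and $\min_xG(x,x)>0$, and each $\phi_k^{(p)}$ is Lipschitz.*

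(A3) *$N_m\asymp n^{1/(2p+1)}$ and $N\asymp n$.*

(A4) *Each $e_{ij}$ has a density $f_{ij}$. Uniformly in $i$ and $j$, $f_{ij}(0)$ is bounded, and near zero $f_{ij}$ is bounded away from zero and has a bounded derivative. Each $\varepsilon_{ij}$ is symmetric and independent of $\eta_i$.*

Their conclusion is

$$
\frac1N\sum_{j=1}^N\{\tilde m(j/N)-m(j/N)\}^2=O_P\big(n^{-2p/(2p+1)}\big). \tag{2}
$$

We do not use (A2). From (A4) we use only that there are constants $a,b,\delta>0$, independent of $i$, $j$ and $n$, such that

$$
a\le f_{ij}(u)\le b\qquad\text{for } |u|\le\delta. \tag{3}
$$

Since LAD estimates a median, we also state the usual identification condition of median regression.

(A5) *$\mathbb P(e_{ij}\le0)=1/2$ for all $i$ and $j$.*

It follows from (A4) if $\eta_i(x)-m(x)$ is symmetric for each $x$, as in the Gaussian model simulated by Lima et al. The same condition is imposed for the absolute loss by Kalogridis and Van Aelst (2023).

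**Theorem 1** *In model (1), assume (A1), (3) and (A5). If $N_m\to\infty$ and $N_m=o(\min(n,N))$, then*

$$
\|\tilde m-m\|^2=O_P\big(n^{-1}+N_m^{-2p_0}\big).
$$

*In particular, (2) holds under (A1)–(A5) with $p_0=p$.*

If $p_0<p$, the choice $N_m\asymp n^{1/(2p_0+1)}$ gives the rate $n^{-2p_0/(2p_0+1)}$. The theorem thus also covers the reading in which $p$ in (A3) and (2) stands for $p_0$.

### 3.3 The exact condition for the rate

The following complement is not needed for Theorem 1. It describes what happens when nothing is added to the printed assumptions. Define

$$
v(x_j)=-\frac1n\sum_{i=1}^n\mathbb E\,\operatorname{sign}(e_{ij}),
$$

so that $v=0$ under (A5). Let $\Pi$ be the orthogonal projection onto $\mathcal S_p$ with respect to $\langle\cdot,\cdot\rangle$. It is well defined for large $n$ by Lemma 2(ii) in the Appendix.

**Proposition 1** *Under (A1)–(A4), conclusion (2) holds if and only if*

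$$
\|m-\Pi m\|+\|\Pi v\|=O\big(n^{-p/(2p+1)}\big).
$$

## 4 Examples

In both examples $\eta_i(x)=m(x)+\xi_i$, where the $\xi_i$ are i.i.d. with mean zero and variance one, so that $G\equiv1$. The $\varepsilon_{ij}$ are standard normal and independent of the $\xi_i$. We take $\sigma=1/4$, and $N_m$ and $N$ as in (A3). The $e_{ij}$ then share a smooth positive density, so (A2)–(A4) hold.

### 4.1 A skewed process

Let $m=0$, so that (A1) holds with $p_0=p$. Let $\xi_i$ equal $-1/2$ with probability $4/5$ and $2$ with probability $1/5$. Then

$$
\mathbb P(e_{ij}\le0)\ge\tfrac45\,\mathbb P(\varepsilon_{ij}\le2)>\tfrac12,
$$

so the median $\mu$ of $e_{ij}$ is negative. Theorem 1, applied to $Y_{ij}=\mu+(e_{ij}-\mu)$, gives $\|\tilde m-\mu\|=o_P(1)$. Hence $\|\tilde m-m\|^2\to\mu^2>0$ in probability, and (2) fails.

### 4.2 A mean function of lower smoothness

Let $p_0<p$ and $m(x)=(x-1/2)_+^{p_0}$, and let the $\xi_i$ be normal. Then (A1)–(A5) hold. Take $N_m$ even, so that $1/2$ is the midpoint of a knot interval $I$. In the variable $u=(x-1/2)/h$ we have $m=h^{p_0}u_+^{p_0}$.

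The functions $1,u,\dots,u^{p-1},u_+^{p_0}$ are linearly independent on $[-1/2,1/2]$. Their Gram matrix for the Riemann sum $(Nh)^{-1}\sum_{x_j\in I}$ therefore converges to a positive definite matrix. So there is $c>0$ such that, for large $n$,

$$
\|g-m\|^2\ge c\,h^{2p_0+1}\qquad\text{for every } g\in\mathcal S_p.
$$

Since $2p_0+1<2p$ and $n^{-2p/(2p+1)}\asymp h^{2p}$, conclusion (2) fails.

## 5 Discussion

The stochastic term $n^{-1}$ in Theorem 1 is smaller than the term $N_m/n$ that would suffice for (2). Under the assumptions of the theorem, the parametric rate is attained once $N_m$ is at least of order $n^{1/(2p_0)}$. This agrees with what Cai and Yuan (2011) and Kalogridis and Van Aelst (2023) found for smoothing splines.

The proof relies on having $n$ independent observations at each grid point, so it does not cover designs that vary between subjects. It also does not address the coverage of the confidence bands of Lima et al., which they leave open.

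## Appendix

### A.1 Two lemmas

**Lemma 1** *Under (1) and (3), there is a random variable $R\ge0$ with $\mathbb ER\le(1+4b\delta)/(an)$ such that, almost surely, every function $g$ with $\|g-m\|_\infty\le\delta$ satisfies*

$$
\frac a2\|g-m\|^2-R\ \le\ L(g)-L(m)-\langle v,g-m\rangle\ \le\ 2b\|g-m\|^2+R. \tag{4}
$$

*Proof* Fix $j$, and write $e_i=e_{ij}$ and $v_j=v(x_j)$. Let $I_t$ be the interval with endpoints $0$ and $t$. Put

$$
Z=-\frac1n\sum_i\operatorname{sign}(e_i)-v_j,\qquad H(u)=\frac1n\sum_i\mathbf 1\{e_i\in I_u\},\qquad W=H-\mathbb EH.
$$

By independence and (3), for $|u|\le\delta$,

$$
\mathbb EZ^2\le\frac1n,\qquad a|u|\le\mathbb EH(u)\le b|u|,\qquad \mathbb EW(u)^2\le\frac{b|u|}n. \tag{5}
$$

For $e\neq0$ we have Knight's identity

$$
|e-t|-|e|+t\operatorname{sign}(e)=2\int_{I_t}\mathbf 1\{e\in I_u\}\,du,
$$

since both sides equal $2|t-e|$ if $e\in I_t$ and vanish otherwise. Almost surely no $e_i$ is zero, and then, for all $|t|\le\delta$,

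$$
\frac1n\sum_i\big(|e_i-t|-|e_i|\big)-v_jt=2\int_{I_t}\mathbb EH(u)\,du+\Big\{Zt+2\int_{I_t}W(u)\,du\Big\}. \tag{6}
$$

The first term on the right lies between $at^2$ and $bt^2$. The arithmetic–geometric mean inequality gives

$$
|Zt|\le\frac{at^2}4+\frac{Z^2}a,\qquad 2|W(u)|\le\frac{a|u|}2+\frac{2W(u)^2}{a|u|}\quad(u\ne0).
$$

So the term in braces is at most $at^2/2+R_j$ in absolute value, where

$$
R_j=\frac{Z^2}a+\frac2a\int_{-\delta}^{\delta}\frac{W(u)^2}{|u|}\,du.
$$

This variable does not depend on $t$, and $\mathbb ER_j\le(1+4b\delta)/(an)$ by (5).

As $a\le b$, the left side of (6) lies between $at^2/2-R_j$ and $2bt^2+R_j$. Take $t=g(x_j)-m(x_j)$, average over $j$, and set $R=N^{-1}\sum_jR_j$. ∎

**Lemma 2** (i) *If $1\le q\le p$ and $f^{(q-1)}$ has Lipschitz constant $K$, then some $s\in\mathcal S_p$ satisfies $\|s-f\|_\infty\le K(ph)^q$.*

(ii) *There is a constant $C=C(p)$ such that, if $Nh\ge C$, every $g\in\mathcal S_p$ satisfies $\|g\|_\infty^2\le Ch^{-1}\|g\|^2$.*

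*Proof* (i) For $q=1$, take $s=\sum_Jf(\tau_J)B_J$ with $\tau_J$ in the support of $B_J$. Then

$$
|s(x)-f(x)|\le\sum_J|f(\tau_J)-f(x)|B_J(x)\le Kph.
$$

For $q>1$, induction gives a spline of order $p-1$ within $K(ph)^{q-1}$ of $f'$. Let $s_1\in\mathcal S_p$ be a primitive of it. Then $f-s_1$ has Lipschitz constant at most $K(ph)^{q-1}$. Approximate $f-s_1$ by the case $q=1$ and add $s_1$.

(ii) Polynomials of degree less than $p$ form a finite-dimensional space. By rescaling, there is thus $A=A(p)\ge1$ such that they satisfy $\max|P'|\le Ah^{-1}\max|P|$ on every interval of length $h$.

Choose a knot interval on which $\sup|g|=\|g\|_\infty$. By the derivative bound, $|g|\ge\|g\|_\infty/2$ on a subinterval of length $h/(2A)$. If $Nh\ge4A$, this subinterval contains at least $Nh/(2A)-1\ge Nh/(4A)$ grid points. Hence $\|g\|^2\ge h\|g\|_\infty^2/(16A)$, and we may take $C=16A$. ∎

### A.2 Proof of Theorem 1

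By Lemma 2(i), there is $s\in\mathcal S_p$ with $\|s-m\|_\infty=O(h^{p_0})$, which is at most $\delta/2$ for large $n$. Put

$$
g=s+\theta(\tilde m-s),\quad\text{with }\theta\text{ the largest number in }[0,1]\text{ such that }\|g-s\|_\infty\le\delta/2. \tag{7}
$$

Since $L$ is convex and $L(\tilde m)\le L(s)$, we have $L(g)\le L(s)$. Both $g$ and $s$ satisfy (4), and $v=0$ by (A5). Therefore, by Markov's inequality,

$$
\frac a2\|g-m\|^2\le2b\|s-m\|^2+2R=O_P\big(h^{2p_0}+n^{-1}\big). \tag{8}
$$

The same order of magnitude holds for $\|g-s\|^2$. As $h\to0$, $nh\to\infty$ and $Nh\to\infty$, Lemma 2(ii) gives

$$
\|g-s\|_\infty^2=O_P\big(h^{2p_0-1}+(nh)^{-1}\big)=o_P(1).
$$

But $\theta<1$ forces $\|g-s\|_\infty=\delta/2$. Hence $g=\tilde m$ with probability tending to one, and (8) proves the first assertion. Under (A3) with $p_0=p$, we have $h^{2p}+n^{-1}\asymp n^{-2p/(2p+1)}$, which gives (2). ∎

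### A.3 Proof of Proposition 1

Write $r=n^{-p/(2p+1)}$, $\beta=\|m-\Pi m\|$ and $\gamma=\|\Pi v\|$. Then $r=O(h)$ and $R=O_P(r^2)$. Lemma 2(i) gives $s_0\in\mathcal S_p$ with $\|s_0-m\|_\infty=O(h)$. Applying Lemma 2(ii) to $f-s_0$ shows that, for any sequence of possibly random splines $f\in\mathcal S_p$,

$$
\|f-m\|=O_P(r)\quad\text{implies}\quad\|f-m\|_\infty=O_P(h^{1/2})=o_P(1). \tag{9}
$$

Suppose that $\beta+\gamma=O(r)$, and take $s=\Pi m$. By (9), $\|s-m\|_\infty\to0$. Define $g$ by (7). For large $n$, (4) and $L(g)\le L(s)$ give

$$
\frac a2\|g-m\|^2\le2b\beta^2+2R+\langle\Pi v,s-g\rangle\le2b\beta^2+2R+\gamma\big(\beta+\|g-m\|\big).
$$

Thus $\|g-m\|=O_P(r)$, and $\|g-s\|_\infty=o_P(1)$ by (9). As before, $g=\tilde m$ with probability tending to one, which proves (2).

Conversely, suppose that (2) holds. Then $\beta\le\|\tilde m-m\|=O_P(r)$. Put $g=\tilde m-r\,\Pi v/\gamma$, or $g=\tilde m$ if $\gamma=0$. Then $\|g-m\|=O_P(r)$ and $\langle v,g-\tilde m\rangle=-r\gamma$. By (9), with probability tending to one, (4) applies to both $g$ and $\tilde m$ and yields

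$$
0\le L(g)-L(\tilde m)\le-r\gamma+2b\|g-m\|^2+2R.
$$

Hence $\gamma=O_P(r)$. Since $\beta$ and $\gamma$ are not random, $\beta+\gamma=O(r)$. ∎
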